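# The score distributions that boosted decision trees can produce with weak learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive and Gradient boosted decision tree methods (AdaBDT and GradBDT) have been argued to be equivalent, with Gaussian scores, when every tree is weak and independent of the preceding score. We determine what follows from weakness alone. a) For two-node trees trained to convergence, with the squared loss for GradBDT, we find all limiting joint distributions of the two scores. With one input variable, one score is the hyperbolic tangent of the other. With two or more, each score obeys one equation and one inequality of its own, and there is no other restriction on their shapes or their dependence. b) For AdaBDT with error-minimizing trees and an unlimited number of variables, one differential inequality characterizes the limiting evolution of the signed score, under continuity and moment assumptions. The Gaussian evolution saturates this inequality, and some Poisson processes satisfy it. c) For a small signal, the elementary lower bound on the significance in terms of the exponential loss remains sharp for weak trees, and there is no upper bound.

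## I. INTRODUCTION

Boosted decision trees (BDTs) [1–3] are a standard tool for separating signal from background in high energy physics, and the distribution of their score determines the sensitivity of a search. Xia [4] studied this distribution when all trees are weak learners. Treating each tree output as independent of the preceding score, Ref. [4] found Gaussian scores whose separation and variance grow during training. It also found an equivalence between AdaBDT and two-node GradBDT, and a relation between loss and significance. Shen and Li [5] had earlier argued for Gaussian AdaBoost margins from a similar independence assumption. Since each tree is fitted to the mistakes of its predecessors, one would like to remove this assumption. We show what survives by classifying the possible limits.

Other limits of boosting are understood. Dombry and Duchamps [6] obtain a differential equation for randomized trees as the learning rate vanishes, and Gaussian fluctuations as the sample grows. Tiomoko [7] computes training paths for linear learners on high-dimensional Gaussian mixtures. Here the learning rate is fixed, the data are arbitrary, and the trees themselves become weak.

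The closest constructions we know prescribe a single quantity. Rudin, Schapire and Daubechies [8] prescribe the asymptotic minimum margin of AdaBoost by choosing the sample and the weak learner. Klusowski and Siegel [9], following Livshitz and Temlyakov, design dictionaries that force a given convergence rate on matching pursuit. We prescribe entire distributions, and our conditions are necessary as well as sufficient.

Sec. II fixes the conventions. The final scores of the two methods are classified in Sec. III, which contains the main result. The evolution of the AdaBDT score is treated in Sec. IV and the significance in Sec. V. Sec. VI is a summary.

## II. BASIC ELEMENTS OF THE TWO ALGORITHMS

A *sample* is a finite weighted set of instances $(\vec x,Y)$ with $\vec x\in\mathbb R^d$. Signal ($Y=1$) and background ($Y=-1$) each have total weight $1/2$, and $E$ denotes the weighted average. All score distributions refer to these weights. Both methods start from $y_0=0$ and proceed as in Table I. Ties may be broken arbitrarily.

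TABLE I. The two methods. Both losses are normalized to $L(0)=1$.

| | AdaBDT | GradBDT |
|---|---|---|
| Loss | $L_A(y)=Ee^{-Yy}$ | $L_G(y)=E(y-Y)^2$ |
| Node split | Gini index, or smallest weighted error | largest loss reduction |
| $y_m-y_{m-1}$ | $\alpha_mh_m$, with $h_m=\pm1$ | mean of $Y-y_{m-1}$ in the node |

AdaBDT builds its $m$-th tree after multiplying the weights by $e^{-Yy_{m-1}}$ and normalizing them. Each node outputs its majority label. If $\epsilon_m$ is the weighted error, the *edge* is $\gamma_m=1-2\epsilon_m$ and the tree weight is $\alpha_m=\nu\operatorname{artanh}\gamma_m$. The learning rate $\nu$ equals 1 except in Sec. IV. We have

$$L_A(y_m)=L_A(y_{m-1})(\cosh\alpha_m-\gamma_m\sinh\alpha_m),\tag{1}$$

and the last factor is $1/\cosh\alpha_m$ when $\nu=1$.

Suppose a cut gives two nodes with boosted weights $w_1,w_2$ and weighted label sums $s_1,s_2$. Its edge is $\gamma=|s_1|+|s_2|$. The Gini rule maximizes $\Gamma=s_1^2/w_1+s_2^2/w_2$, and

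$$\gamma^2\le\Gamma\le\min\{\gamma,\ \gamma^2/\min(w_1,w_2)\}.\tag{2}$$

A *stump* is a $\pm1$-valued function that is constant or given by one cut. The stumps span the *additive* scores $\sum_if_i(x_i)$. A sample is *mixed* if both labels occur at every occupied point. On a mixed sample both losses are strongly convex in the score values, so each has a unique minimizer in any linear space of scores.

## III. FINAL SCORE DISTRIBUTIONS IN THE ADAPTIVE AND GRADIENT BDT METHODS

In this section all trees have two terminal nodes. The *size* of the $m$-th tree is $\tau_m=\max_{\vec x}|y_m-y_{m-1}|$.

Consider a sequence of samples with $d$ variables, on each of which the two scores converge to finite limits $y^A_\infty$ and $y^G_\infty$. Suppose that $\sup_m\tau_m$ tends to zero along the sequence for both methods. If $(Y,y^A_\infty,y^G_\infty)$ converges in distribution to $(Y,F,G)$, we call this triple a *weak-learner limit in $d$ variables*.

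**Theorem 1.** *Let $Y$ be a fair sign and let $F,G$ be real random variables. Either split rule may be used for AdaBDT.*

*(i) For $d=1$, the triple $(Y,F,G)$ is a weak-learner limit if and only if $G=\tanh F=E[Y|F]$.*

*(ii) For each $d\ge2$, it is a weak-learner limit if and only if*

$$E[Ye^{-YF}]=0,\qquad E[YFe^{-YF}]\ge0,\tag{3}$$

$$EG=0,\qquad EG^2\le E[YG],\tag{4}$$

*with all these expectations finite.*

With one variable the methods are therefore equivalent, but the scores need not be Gaussian. Any signal and background distributions with $g^S(y)=e^{2y}g^B(y)$ occur for $F$.

With two variables, no condition links $F$ to $G$. Even Gaussian shapes do not restore the equivalence. Given $Y$, let $F$ be Gaussian with mean $Y\sigma^2$ and variance $\sigma^2$, as in Ref. [4]. Let $G$ be Gaussian with mean $Y\mu$ and variance $s^2$. Then Eq. (3) holds, and Eq. (4) reads $s^2\le\mu(1-\mu)$. The separations $\sigma$ and $\mu/s$ can be any two positive numbers. The correlation of the scores within each class can be anything in $[-1,1]$.

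We first prove necessity. Sufficiency follows from three lemmas.

### A. The conditions are necessary

If a score converges, the loss reduction per tree tends to zero. For AdaBDT, Eq. (2) shows that the chosen edge is at least the square of the largest edge. For GradBDT, the reduction is at least $(E[(Y-y)h])^2$ for every stump $h$. In both cases the derivative of the loss at the final score vanishes in every additive direction.

Taking the direction to be a constant, or the score itself, gives Eqs. (3) and (4) with equality on each sample. Since $ue^{-u}\le1/e$, the negative part of $Yy^A_\infty e^{-Yy^A_\infty}$ has mean at most $1/e$. Hence $e^{-Yy^A_\infty}$ is uniformly integrable. So is $y^G_\infty$, because Eq. (4) bounds its second moment by 1. The two equations thus pass to the limit, and Fatou's lemma gives the two inequalities.

For $d=1$ every score is additive, so $y^G_\infty=\tanh y^A_\infty=E[Y|x]$, as in Ref. [2]. The identities $G=\tanh F$ and $E[(Y-\tanh F)\phi(F)]=0$, for bounded continuous $\phi$, survive the limit.

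### B. Any mixed sample can be made weak

**Lemma 1.** *Take a mixed sample with additive minimizers $F$ of $L_A$ and $G$ of $L_G$. Let $0<\delta<1/2$ and $\eta>0$. There is a sample with the same number of variables on which both methods converge, every tree has size at most $\eta$, and*

$$\operatorname{Law}(Y,y^A_\infty,y^G_\infty)=(1-2\delta)\operatorname{Law}(Y,F,G)+2\delta\operatorname{Law}(Y,0,0).$$

*Proof.* Place translated copies of the sample along the diagonal, with disjoint ranges in every variable. Divide them into $J$ groups. Group $j$ has total weight $(1-2\delta)/J$, shared equally by $n_j$ copies. We will let $n_j$ grow so fast that the groups are learned one at a time. Add one point below all copies in every variable and one above them. Each has weight $\delta$, divided equally between the labels.

A cut splits at most one copy, and each of its nodes contains an end point. A score is additive exactly when it is additive on each copy. The new minimizers therefore equal the old ones on each copy and vanish at the end points.

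Fix either method, with loss $L$ and original minimum $\ell\in(0,1]$. Let $D_k=L(y_{k-1})-L(y_k)$. Let $S_k$ be the largest absolute derivative of $L$ at $y_{k-1}$ in the direction of a stump. We claim that

$$D_k\ge\kappa\max(\tau_k,S_k)^2,\qquad \kappa=\delta\ell/4.\tag{5}$$

For GradBDT, $D_k=E(y_k-y_{k-1})^2\ge\delta\tau_k^2$ and $D_k\ge S_k^2/4$. For AdaBDT, Eq. (1) gives $D_k=L(y_k)(\cosh\alpha_k-1)\ge\ell\alpha_k^2/2$. Each end point has boosted weight $\delta\cosh(y)/L\ge\delta$, so Eq. (2) gives $\tau_k=\alpha_k\ge\gamma_k\ge\sqrt\delta\,S_k$. This proves Eq. (5).

We next need a convergence bound that does not depend on the size of the sample. The argument is in the spirit of Jones [10]; see also Ref. [11]. Let $f$ be a combination of stumps with total absolute coefficient at most $B$. Suppose that $L(y_m)>L(f)+\varepsilon$, and put $B_k=B+\tau_1+\dots+\tau_k$. The $k$-th update is a combination of two stumps with total absolute coefficient $\tau_k$. Convexity therefore gives $S_kB_{k-1}\ge\varepsilon$ for $k\le m$. Since $\sum_kD_k\le1$,

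$$\ln\frac{B_m}{B}\le\sum_{k\le m}\frac{\tau_k}{B_{k-1}}\le\frac1\varepsilon\sum_{k\le m}\tau_kS_k\le\frac1{\kappa\varepsilon}.$$

Thus $S_k\ge\varepsilon e^{-1/(\kappa\varepsilon)}/B$ for $k\le m$, and Eq. (5) gives

$$m\le\frac{B^2e^{2/(\kappa\varepsilon)}}{\kappa\varepsilon^2}.\tag{6}$$

In particular the loss tends to its minimum. By strong convexity the score tends to the minimizer, which proves the statement about the distribution.

Now let $f_j$ equal the minimizer on the first $j$ groups and zero elsewhere. Its loss is $1-j\Delta$, where $\Delta=(1-2\delta)(1-\ell)/J\le1/J$. Its coefficient bound $B$ does not depend on $n_{j+1},\dots,n_J$. By Eq. (6) there is an integer $m_j$, also independent of these numbers, such that for both methods

$$L(y_k)\le1-j\Delta+1/J\qquad(k\ge m_j).$$

Start with $m_0=0$ and $n_1=1$. Choose successively such an $m_j>m_{j-1}$ and then $n_{j+1}\ge\max(n_j,m_j)$.

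The first $m_j$ trees split at most $m_j$ copies. Those lying beyond group $j$ have total weight at most $1/J$. On an unsplit copy or an end point the score is constant, so the loss there is at least the weight. Hence

$$L(y_k)\ge1-j\Delta-1/J\qquad(k\le m_j).$$

It follows that $D_k\le3/J$ for $m_{j-1}<k\le m_j$, while $D_k\le1/J$ for $k>m_J$. By Eq. (5), $\tau_k^2\le3/(\kappa J)$ for every $k$. Take $J$ large. ∎

These trees are also weak in terms of purity. With the original weights, every node has signal fraction within $1/(2J\delta)$ of $1/2$. The two nodes need not have equal weight.

Theorem 1(i) now follows. Partition the range of $F$ into finitely many intervals of positive probability, and let $x$ be the index of the interval. This is a mixed sample. Its minimizers are $E[Y|x]$ and $\operatorname{artanh}E[Y|x]$, and the latter lies in the closure of the interval. Refine the partition and apply Lemma 1 with $\delta,\eta\to0$.

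### C. The two minimizers can be prescribed separately

We first work with affine scores in many variables. Long and Servedio [12] used mislabelled far-away instances to steer the minimizer of a convex loss. We use two rare instances, each of which affects only one of the losses in the limit.

**Lemma 2.** *Suppose Eqs. (3) and (4) hold. There are mixed samples with integer coordinates whose affine minimizers of $L_A$ and $L_G$, jointly with the label, converge in distribution to $(Y,F,G)$.*

*Proof.* Mixing in a small amount of the law of $(Y,Y,Y/2)$ makes both inequalities strict. Round $F$ and $G$ towards zero to fine finite grids, and add small constants to restore the two equations. By dominated convergence the inequalities remain strict. We may thus assume that the law has atoms $(Y_i,F_i,G_i)$ of probability $p_i$, for $i=1,\dots,K$, with $Y_1=1$.

Define vectors $a,b\in\mathbb R^K$ by

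$$a_i=p_iY_ie^{-Y_iF_i},\qquad b_i=p_i(Y_i-G_i).$$

Then $\sum a_i=\sum b_i=0$, $a\cdot F>0$ and $b\cdot G>0$. Put atom $i$ at the unit vector $e_i$. For large $R$, add two instances:

- a background instance at $e_1+Ra$, with weight $e^{-Ra\cdot F}/R$;
- an instance at $e_1+Rb$, with weight $1/(R^2\,b\cdot G)$ and a label $Y_*$ such that $Y_*\,b\cdot F\ge0$.

All points have coordinate sum 1. An affine score is therefore $z\mapsto z\cdot y$, where $y\in\mathbb R^K$ is arbitrary and lists the scores of the atoms.

Add the opposite label at every point. Give it a weight so small that $L_A$ at $y=F$, the total weight, and the coefficients of the quadratic $L_G$ change by $o(1)$ as $R\to\infty$. Then renormalize the classes, which multiplies the weights by $1+o(1)$.

The coefficients of $L_G$ converge to those of

$$\sum_ip_i(y_i-Y_i)^2+\frac{(b\cdot y)^2}{b\cdot G}.$$

This strictly convex quadratic has gradient $-2b+2b=0$ at $G$. The minimizer of $L_G$ thus tends to $G$.

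Let $\Phi(y)=\sum_ip_ie^{-Y_iy_i}$. The choice of $Y_*$ ensures that $L_A(F)\to\Phi(F)$. The minimizer $y$ of $L_A$ therefore satisfies

$$\Phi(y)+R^{-1}e^{y_1+Ra\cdot(y-F)}\le\Phi(F)+o(1).$$

The first term bounds $y_1$ from below. The second then gives $a\cdot(y-F)\le O(R^{-1}\ln R)$. Consequently

$$\Phi(y)-\Phi(F)+a\cdot(y-F)\le o(1).$$

Since $\nabla\Phi(F)=-a$, the left side is a strictly convex function with minimum zero at $F$. Hence $y\to F$.

Finally, for each $R$, move the two added points slightly to rational points with coordinate sum 1. By strong convexity the minimizers change as little as we wish. Multiply all coordinates by a common denominator. ∎

### D. Two variables are enough

**Lemma 3.** *Take a mixed sample on points $z_i\in\mathbb Z^K$. There are mixed samples with two variables whose additive minimizers, jointly with the label, converge in distribution to the affine minimizers of the given sample.*

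*Proof.* Draw $(z,Y)$ from the given sample and, independently, $u$ uniformly from $\{1,\dots,n\}^K$. Set

$$x_1=u,\qquad x_2=u+z,$$

and encode the finitely many lattice points by distinct real numbers.

Fix either loss, and let $y^\circ$ be its affine minimizer. As an affine function of $x_2-x_1$, it is additive on the new sample. Let $y^\circ+f$ be the additive minimizer, and put

$$\bar f_i=n^{-K}\sum_uf(u,u+z_i),\qquad\|f\|^2=n^{-K}\sum_{u,i}f(u,u+z_i)^2.$$

Let $r_i$ be the derivative of the original loss with respect to the score at $z_i$, evaluated at $y^\circ$. Optimality gives $\sum r_i=0$ and $\sum r_iz_i=0$. By strong convexity,

$$0\ge L(y^\circ+f)-L(y^\circ)\ge\sum_ir_i\bar f_i+\kappa'\|f\|^2,\tag{7}$$

where $\kappa'>0$ does not depend on $n$.

Consider integers $k_i$ with $\sum k_i=0$ and $\sum k_iz_i=0$. List the indices with $k_i>0$ as $i_1,\dots,i_q$ and those with $k_i<0$ as $j_1,\dots,j_q$, each repeated $|k_i|$ times. The walk $u_l=u_{l-1}+z_{i_l}-z_{j_l}$ returns to $u_0$ after $q$ steps. Since $f$ is additive,

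$$\sum_{l=1}^q\big[f(u_{l-1},u_{l-1}+z_{i_l})-f(u_l,u_l+z_{j_l})\big]=0.$$

Sum this over all $u_0$ whose walk stays in the box. The term $f(u,u+z_i)$ receives coefficient $k_i$ unless $u$ is within a bounded distance of the boundary. There are $O(n^{K-1})$ exceptional terms, with bounded coefficients. The Cauchy–Schwarz inequality gives $\sum_ik_i\bar f_i=O(n^{-1/2}\|f\|)$.

The vector $r$ is a real combination of such integer vectors, because it solves the same integer linear system. Eq. (7) therefore gives $\|f\|=O(n^{-1/2})$. This holds for both losses on the same sample. ∎

Applying Lemmas 2, 3 and 1 in turn proves Theorem 1(ii) for $d=2$. For larger $d$, add constant variables.

Rare instances with large scores cannot be avoided in this theorem. On every sample, stationarity of $L_G$ gives $E[y^A_\infty y^G_\infty]=E[Yy^A_\infty]$. Uniformly bounded scores would preserve this relation, but Eqs. (3) and (4) do not imply it.

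## IV. EVOLUTION OF THE SCORE IN THE ADAPTIVE BDT METHOD

We now follow the score during training, with no limit on the number of variables. Fix $\nu\in(0,1]$ and put $c=2/(2-\nu)$. The trees may come from any class of $\pm1$-valued functions closed under a change of sign. Each must have the smallest weighted error in that class.

For a training with $m$ trees, let $A=\sum_{k\le m}\alpha_k$. We measure time by the fraction of the tree weight already used, $t_j=(\alpha_1+\dots+\alpha_j)/A$. The *signed score* of a random instance at time $t$ is $Yy_j$ for $t_j\le t<t_{j+1}$, and $Yy_m$ for $t=1$.

A process $(M_t)_{0\le t\le1}$ is a *weak-learner evolution* if there is a sequence of trainings with the following properties. The largest edge tends to zero. The signed scores $M^{(n)}$ converge to $M$ in finite-dimensional distributions. For every $p$, $\sup_{n,t}Ee^{p|M_t^{(n)}|}$ is finite. Nothing is assumed about how the edges vary from tree to tree.

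**Theorem 2.** *Let $M$ be continuous in probability, with $M_0=0$ and $\sup_tEe^{p|M_t|}<\infty$ for all $p$. Put $L(t)=Ee^{-M_t}$. Then $M$ is a weak-learner evolution if and only if $L$ is nonincreasing and, for almost every $t$,*

$$\big|E[e^{-M_t}(M_s-M_r)]\big|\le-c\,L'(t)\,(s-r)\qquad\text{for all }0\le r<s\le1.\tag{8}$$

*Every such $M$ can be obtained with two-node trees on binary variables, on samples where the Gini rule selects the same trees.*

The factor $1/c=1-\nu/2$ also appears in Telgarsky's margin bounds [13].

*Proof.* For necessity, write $L_j=L_A(y_j)$ and $\bar\alpha=\max_k\alpha_k$. After $j$ steps, no tree used earlier or later has an edge exceeding $\gamma_{j+1}$ in absolute value. For $t_j\le t<t_{j+1}$ this gives

$$\big|E[e^{-M^{(n)}_t}(M^{(n)}_s-M^{(n)}_r)]\big|\le L_j\gamma_{j+1}\big(A(s-r)+\bar\alpha\big).$$

This time interval has length $\alpha_{j+1}/A$. By Eq. (1), $L_j\gamma_{j+1}\alpha_{j+1}=(c+o(1))(L_j-L_{j+1})$, uniformly in $j$. Integrate over $t\in[a,b]$ and pass to the limit using the moment bounds:

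$$\int_a^b\big|E[e^{-M_t}(M_s-M_r)]\big|\,dt\le c\,(s-r)\,(L(a)-L(b)).$$

Thus $L$ is nonincreasing. The integrand is continuous, so Eq. (8) holds wherever $L$ is differentiable.

For sufficiency, call a random function $N$ on $[0,1]$ *regular* if $N_0=0$, its first two derivatives are bounded by a constant, and

$$\big|E[e^{-N_t}N'_s]\big|<c\,E[e^{-N_t}N'_t]\qquad\text{for all }s,t.\tag{9}$$

Appendix A realizes every regular $N$ by two-node trees. Each exponential moment of the signed score is asymptotic to that of $N$. Appendix B approximates $M$ by regular functions with uniformly bounded exponential moments. For the $n$-th approximation, take a training whose moments $Ee^{pYy_j}$ are within a factor 2 of those of $N$ for all integers $|p|\le n$, and whose signed score is within $1/n$ of $N$ in $L^2$. This sequence converges to $M$. ∎

As an example, let $M$ have stationary independent increments and all exponential moments. With $\psi(\theta)=\ln Ee^{-\theta M_1}$, Eq. (8) becomes

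$$\max(|\psi'(0)|,|\psi'(1)|)\le-c\,\psi(1).$$

Brownian motion with drift $\mu$ and variance $\sigma^2$ is therefore allowed exactly when $\mu\ge\sigma^2/\nu$. The symmetric Gaussian solution of Ref. [4], with $\nu=1$ and $\mu=\sigma^2$, lies on the boundary. A Poisson process with jumps of size $a>0$ is allowed exactly when $a\le c(1-e^{-a})$. For $\nu=1$ this means $a\le1.5936\ldots$. The limiting score can thus jump although every tree weight tends to zero.

The growth of the variance and of the mean can also fail. Take $\nu=1$.

- Let $M_t=\mathbf 1\{U\le t\}$, with $U$ uniform on $[0,1]$. Eq. (8) holds because $1\le2(1-e^{-1})$. The variance $t(1-t)$ returns to zero.
- Take two equally likely paths, with velocities $(1,0)$ for a time $\ln4$ and then $(-2,1)$ for a time $\frac13\ln\frac85$. Rescale time to $[0,1]$. The ratio $w$ of their boosted weights falls from 1 to $1/4$ and then rises to $2/5$. Eq. (8) requires $|1-2w|\le2w$ in the first stage and $w\le2(1-2w)$ in the second. Both hold, and the mean decreases during the second stage.

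## V. THE LOSS FUNCTION AND THE STATISTICAL SIGNIFICANCE

Let $g^S$ and $g^B$ be the score distributions, with one bin for each score value. For expected yields $N_s$ and $N_b$, the small-signal significance used in Ref. [4] is

$$Z^2=\frac{N_s^2}{N_b}\,Q,\qquad Q=\sum_y\frac{g^S(y)^2}{g^B(y)}.$$

Ref. [4] states the relation $Z^2\propto L_A^{-2}$. Its symmetric Gaussian scores in fact give $L_A=e^{-\sigma^2/2}$ and $Q=e^{4\sigma^2}=L_A^{-8}$. The exponent 2 is nevertheless the right one for a guarantee.

**Theorem 3.** *Every score satisfies $Q\ge L_A^{-2}$. Conversely, let $0<L_*<1$, $Q_*>L_*^{-2}$ and $\eta>0$. There is a sample with one variable on which every two-node AdaBDT tree has size at most $\eta$, and the final score has $|L_A-L_*|\le\eta$ and $|Q-Q_*|\le\eta$.*

The inequality is an instance of the known monotonicity of Rényi divergences [14]. The new point is that weak trees fill the whole region it allows.

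*Proof.* We may assume $Q<\infty$. The arithmetic–geometric mean inequality gives $L_A\ge\sum\sqrt{g^Sg^B}$. Hölder's inequality gives

$$1=\sum g^S\le\Big(\sum\sqrt{g^Sg^B}\Big)^{2/3}Q^{1/3}.$$

For the converse, write $L_*=\cos\varphi$ with $0<\varphi<\pi/2$, and let $0<\theta<\pi/2-\varphi$. Take a binary variable whose first value has probability $\sin^2(\theta+\varphi)$ for signal and $\sin^2\theta$ for background. The minimizer of $L_A$ has

$$L_A=\cos\varphi,\qquad Q=\frac{\sin^4(\theta+\varphi)}{\sin^2\theta}+\frac{\cos^4(\theta+\varphi)}{\cos^2\theta}.$$

At the two ends of the range of $\theta$, $Q$ tends to $\infty$ and to $L_*^{-2}$. Some $\theta$ therefore gives $Q_*$. Lemma 1 makes all trees weak and replaces $(L_*,Q_*)$ by $(1-2\delta)(L_*,Q_*)+2\delta(1,1)$. Take $\delta$ small. ∎

## VI. SUMMARY

Weakness of the trees does not imply Gaussian scores, growing variance, or a fixed relation between loss and significance. For fully trained two-node trees, AdaBDT and squared-loss GradBDT are equivalent with one variable. With two variables their limiting scores obey only the separate conditions (3) and (4). During training, error-minimizing AdaBDT is restricted exactly by Eq. (8), within the class of processes in Theorem 2. Any stronger conclusion about these limits needs a further assumption, such as independence. Our samples are large and specially designed, so the results do not say how accurate the Gaussian approximation is for a typical analysis.

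## Appendix A: Realizing a regular random function

Let $N$ be regular, and define

$$v(t,s)=\frac{E[e^{-N_t}N'_s]}{Ee^{-N_t}},\qquad q(t)=c\,v(t,t).$$

These functions are Lipschitz. By Eq. (9) and compactness, $|v(t,s)|\le q(t)-\kappa$ for some $\kappa>0$.

Let $A$ be a large parameter. We construct random signs $u_1,u_2,\dots$ together with weights $\alpha_j$ and times $t_j=(\alpha_1+\dots+\alpha_j)/A$. As in Ref. [9], we first prescribe the order of the steps and then check that the greedy rule follows it.

Draw $N$ and an independent fair bit $\zeta$. If $\zeta=1$, group the indices into pairs $(1,2),(3,4),\dots$. If $\zeta=0$, leave index 1 alone and use the pairs $(2,3),(4,5),\dots$. Given $(N,\zeta)$, the groups are independent, with the following distributions.

- For a pair $(i,i+1)$, put $\beta=N'_{t_{i-1}}/A$. With probability $|\beta|$ both signs equal $\operatorname{sgn}\beta$. Otherwise they are $(1,-1)$ or $(-1,1)$ with equal probability.
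- The lone sign has mean $\beta+\alpha_0$, where $\beta=N'_0/A$ and $\alpha_0=\nu q(0)/A$. Here $\alpha_0$ is only an auxiliary number.

Let $X_j=\sum_{i=1}^j\alpha_iu_i$, and let $E_j$ denote expectation after reweighting by $e^{-X_j}$. Define

$$\gamma_{j+1}=E_ju_{j+1},\qquad\alpha_{j+1}=\nu\operatorname{artanh}\gamma_{j+1}.$$

The recursion is well defined because the law of $u_1,\dots,u_{j+1}$ involves only $t_0,\dots,t_j$. Stop at the first $m$ with $t_m\ge1$, and read $N_{t_m}$ as $N_1$.

We prove by induction that, for large $A$,

$$|\alpha_i-\nu q(t_{i-1})/A|\le A^{-3/2}\qquad(i\ge1).\tag{A1}$$

Assume this for $i\le j$. Then these weights are positive and of order $1/A$, so $j=O(A^2)$. Consecutive weights, including $\alpha_0$, differ by $O(A^{-3/2})$. All error terms below are uniform in the indices and in $(N,\zeta)$.

For fixed real $p$, a completed pair contributes to $E[e^{pX_j}|N,\zeta]$ the factor

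$$(1-|\beta|)\cosh\big(p(\alpha_i-\alpha_{i+1})\big)+|\beta|e^{p\operatorname{sgn}(\beta)(\alpha_i+\alpha_{i+1})}=\exp\big(p(N_{t_{i+1}}-N_{t_{i-1}})+O(A^{-3})\big).$$

The lone sign, a half-used pair, or a pair ending beyond time 1 contributes $1+O(A^{-2})$. Multiplying the factors gives

$$E[e^{pX_j}|N,\zeta]=e^{pN_{t_j}}\big(1+O(A^{-1})\big).\tag{A2}$$

Under $E_j$, the law of $(N,\zeta)$ is thus reweighted by $e^{-N_{t_j}}$, up to a relative error $O(A^{-1})$. The groups remain conditionally independent. Direct calculation gives the following conditional means of $u_k$, where $\beta$ belongs to the group of $k$.

| Position of $k$ | Conditional mean under $E_j$ |
|---|---|
| unused pair | $\beta$ |
| completed pair, or lone sign with $j\ge1$ | $\beta+O(A^{-3/2})$ |
| $k=j$ in the pair $(j,j+1)$ | $\beta-\alpha_j+O(A^{-2})$ |
| $k=j+1$ in that pair, or lone sign with $j=0$ | $\beta+\alpha_j+O(A^{-2})$ |

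For each $j$, the last two rows apply for exactly one value of $\zeta$. Averaging gives

$$E_ju_k=\frac{v(t_j,t_{k-1})}{A}+\frac{\alpha_j}{2}\big(\mathbf 1_{k=j+1}-\mathbf 1_{k=j}\big)+O(A^{-3/2}).\tag{A3}$$

For $k=j+1$ the second row does not occur, and the error is $O(A^{-2})$. Since $v(t,t)=(1-\nu/2)q(t)$, we obtain

$$\alpha_{j+1}-\frac{\nu q(t_j)}A=\frac\nu2\Big(\alpha_j-\frac{\nu q(t_j)}A\Big)+O(A^{-2}).$$

The right side is at most $\frac12A^{-3/2}+O(A^{-2})$ in absolute value, which completes the induction. Eq. (A3) now holds for all $j<m$ and $k\le m$.

Take a fair sign $Y$ independent of everything above. Let the sample be the joint law of $Y$ and the variables $x_k=Yu_k$, $k\le m$. If the first $j$ trees are $x_1,\dots,x_j$, the boosted weights depend only on the $u_k$. A cut on $x_k$ then gives two nodes of equal weight, with edge $|E_ju_k|$ and $\Gamma=(E_ju_k)^2$. The two split rules therefore agree.

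By Eq. (A3), up to $O(A^{-3/2})$, the edge equals $q(t_j)/A$ for $k=j+1$ and $(1-\nu)q(t_j)/A$ for $k=j$. For all other $k$ it is at most $(q(t_j)-\kappa)/A$. So the next tree is $x_{j+1}$, and the signed score after $j$ trees is $X_j$.

Finally, Eq. (A2) with $p=\pm1$ gives $E\cosh(X_j-N_{t_j})=1+O(A^{-1})$. Hence $X_j-N_{t_j}\to0$ in $L^2$, uniformly in $j$. The times of Sec. IV are $t_j/t_m$, and $t_m\to1$. All edges are $O(1/A)$, and Eq. (A2) supplies the exponential moments.

## Appendix B: Approximation by regular random functions

Let $M$ satisfy the conditions of Theorem 2, and put $\lambda=-cL'$. Since $L$ is nonincreasing,

$$\int_a^b\lambda\le c\,(L(a)-L(b)).\tag{B1}$$

**Discretization.** Divide $[0,1]$ into $n$ equal cells. In the interior of cell $i$, choose a time $s_i$ at which Eq. (8) holds and $\lambda(s_i)$ is at most the average of $\lambda$ over the cell. For $t$ in cell $l$, let

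$$\lambda_n(t)=\max_{|i-l|\le2}\lambda(s_i).$$

The cell averages of $\lambda$, and their shifts by at most two cells, converge to $\lambda$ in $L^1$. Therefore $\int(\lambda_n-\lambda)_+\to0$.

Let $W_i$ be $M_{s_i}$ truncated at a level of at least $n$, and put $\Delta_j=W_j-W_{j-1}$. By dominated convergence we can choose the level so that

$$|E[e^{-W_i}\Delta_j]|\le(\lambda(s_i)+1/n)(s_j-s_{j-1})\qquad\text{for all }i,j.\tag{B2}$$

**Interpolation.** For $j=2,\dots,n$, take $T_j$ uniform on $(s_{j-1},s_j)$, independent of one another and of $M$. Let $\chi$ be smooth and nondecreasing, equal to 0 below $-\omega$ and to 1 above $\omega$, where $\omega<1/n$. Set

$$P_t=W_1+\sum_{j=2}^n\Delta_j\,\chi(t-T_j).$$

For $t$ in cell $l$, this is a convex combination of the $W_i$ with $|i-l|\le2$, with coefficients independent of $M$. By convexity, $Ee^{p|P_t|}\le\sup_sEe^{p|M_s|}$ for $p>0$. Also $P_t-M_t\to0$ in probability, uniformly in $t$. Consequently $Ee^{-P_t}\to L(t)$ uniformly.

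Consider the $j$-th term of

$$E[e^{-P_t}P'_s]=\sum_jE[\chi'(s-T_j)\,\Delta_je^{-P_t}],$$

and condition on all the $T_i$. Suppose that no $T_i$ with $i\ne j$ lies within $\omega$ of $t$. Then $P_t$ is either one of the $W_i$ or a point $W_{j-1}+\theta\Delta_j$ with $0<\theta<1$. In both cases the indices involved are within 2 of $l$. The function $\theta\mapsto E[\Delta_je^{-W_{j-1}-\theta\Delta_j}]$ is monotone. Eq. (B2) thus bounds the conditional mean of $\Delta_je^{-P_t}$ in absolute value by $(\lambda_n(t)+1/n)(s_j-s_{j-1})$.

The excluded event is independent of $T_j$. For fixed $n$ its probability is $O(\omega)$, and the $W_i$ are bounded. Moreover $\sum_j(s_j-s_{j-1})E\chi'(s-T_j)\le1$. Choosing $\omega$ small enough therefore gives

$$|E[e^{-P_t}P'_s]|\le\lambda_n(t)+2/n\qquad\text{for all }s,t.\tag{B3}$$

**Averaging over time.** Fix $\rho\in(0,1)$ and put $V_t=P_{(1-\rho)t+\rho U}$, where $U$ is independent and uniform on $[0,1]$. With $a=(1-\rho)t$,

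$$E[e^{-V_t}V'_t]=\frac{1-\rho}{\rho}\big(Ee^{-P_a}-Ee^{-P_{a+\rho}}\big).$$

Eqs. (B3) and (B1) give, uniformly in $s,t$ as $n\to\infty$,

$$|E[e^{-V_t}V'_s]|\le\frac{1-\rho}{\rho}\int_a^{a+\rho}(\lambda_n+2/n)\le c\,E[e^{-V_t}V'_t]+o(1).$$

**Making the inequality strict.** With probability $\rho$, replace $V$ by the deterministic path $t\mapsto t$. This path contributes at most $\rho e^{-t}$ to the left side of Eq. (9) and exactly $c\rho e^{-t}$ to the right side. Since $c>1$, the modified $V$ satisfies Eq. (9) for large $n$.

Reweight its law by $e^{-V_0}/Ee^{-V_0}$ and set $N=V-V_0$. Both sides of Eq. (9) are divided by the same constant, so $N$ is regular. Let $\rho\to0$ with $n$ growing fast enough. Then $V_0\to0$ in probability and the reweighting factor tends to 1 in $L^1$. Hence $N\to M$ in finite-dimensional distributions. The exponential moments stay bounded by the Cauchy–Schwarz inequality.
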